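\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\done}{\hfill$\square$\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Cluster significance beyond Gaussian data: how small a $p$-value can be trusted}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Can a cluster $p$-value computed from Gaussian statistics be trusted when the data are not Gaussian? We study this question, to exponential order, for the replica formula of {\L}uksza, L\"assig and Berg and $N$ vectors with $M\simeq\alpha N$ i.i.d.\ standardized components. The answer depends on the optimal sub-Gaussian variance proxy $\kappa\ge1$ of a component. For $\alpha\ge1$, the formula bounds the true $p$-value from above at all thresholds and scores if and only if $\kappa=1$. For $1<\kappa<\infty$, it is an upper bound whenever it reports more than $e^{-c(M-5\kappa^2N)}$, and at suitable thresholds it fails just below $e^{-cM}$, where $2c=1/(\kappa-1)-\log[\kappa/(\kappa-1)]$. The failure comes from cluster centers that condense on a few coordinates. One added constraint in the variational problem restores the bound for all $\alpha$ and all finite $\kappa$. The repaired exponent is asymptotically exact for tight clusters and for high scores.
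\end{abstract}

\maketitle

A clustering algorithm returns clusters whether or not its input has any structure. Its output must therefore be compared with the best cluster that occurs in random data. Small $p$-values are out of reach of direct simulation, so the comparison rests on an analytic formula. Such a formula can err in two ways. If it is too large, some real clusters are missed. If it is too small, noise is reported as a discovery.

{\L}uksza, L\"assig and Berg~\cite{LLB} obtained a formula for the cluster $p$-value from a replica calculation. The null distribution enters only through its mean and variance, because the overlap of a data vector with the cluster center is treated as Gaussian. The central limit theorem supports this step when the center is spread over many coordinates. The center is chosen to maximize the score, however, and nothing forces it to be spread out.

This paper determines how far the formula extends to non-Gaussian data. The main result is an explicit \textit{floor} for the $p$-values that can be trusted. Below the floor, there are spurious clusters that arise most cheaply by biasing a few coordinates of their members, and the center condenses on these coordinates. We construct such clusters for every ratio $M/N$. We then prove that the floor is sharp to leading order at large $M/N$, identify the distributions that have no floor when $M\ge N$, and give a repaired formula for all sub-Gaussian data.

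The closest earlier results concern random matrices and neural networks. The top eigenvalue of a Wigner matrix has the Gaussian rate function when the entries are sharp sub-Gaussian~\cite{GH}. For other sub-Gaussian entries, under mild conditions, its eigenvector localizes far enough in the tail~\cite{AGH,CDG}. Clustering involves an additional maximum over exponentially many subsets, and we shall see that sharp sub-Gaussianity alone is then not enough. For the Hopfield model with $\pm1$ patterns, Ali et al.~\cite{Ali} recently found the typical free energy by keeping finitely many condensed patterns~\cite{AGS} and making the rest Gaussian. We adapt their decomposition to exponentially rare events. Upper tails of Ising spin-glass ground states are known for Gaussian couplings~\cite{CGKLM}, and our Gaussian estimate uses the comparison method of Stojnic~\cite{Stojnic}. The main new ingredient is a pair of one-dimensional inequalities that control all condensates at once, with no loss in the exponent.

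\paragraph{Null model and replica formula.}
Let $\bx_1,\dots,\bx_N\in\mathbb R^M$ have independent components $x_{ij}$, each distributed as a variable $\xi$ with mean $0$ and variance $1$. We take $N\to\infty$ with $M/N\to\alpha\in(0,\infty)$. Set
\[
\psi(t)=\log\E e^{t\xi},\qquad \kappa=\sup_{t\ne0}\frac{2\psi(t)}{t^2}\in[1,\infty].
\]
The variable $\xi$ is \textit{sub-Gaussian} if $\kappa<\infty$ and \textit{sharp sub-Gaussian} if $\kappa=1$. With centers scaled to unit length, the maximal cluster score of Ref.~\cite{LLB} at threshold $\mu\in\mathbb R$ is
\begin{equation}\label{eq:S}
S=\max_{|\bz|\le1}\sum_{i=1}^N(\bx_i\cdot\bz-\mu)_+
=\max_{A\subseteq\{1,\dots,N\}}\Big[\,\Big|\sum_{i\in A}\bx_i\Big|-\mu|A|\,\Big].
\end{equation}
By convexity, the first maximum is attained at $|\bz|=1$. The true exponent of the $p$-value is
\[
J(\mu,s)=\liminf_{N\to\infty}-\frac1N\log\Prob(S\ge Ns).
\]
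All our upper bounds on $J$ also hold for the upper limit.

Let $g$ be a standard Gaussian variable with density $G$ and tail $H(x)=\Prob(g>x)$. For $\beta,a>0$, write
\[
\theta=\mu-\frac a2,\qquad P=H(\theta),\qquad Q=e^{\beta^2/2-\beta\theta}H(\theta-\beta),\qquad
Z=\E e^{\beta(g-\theta)_+}=1-P+Q .
\]
The replica formula assigns to the score $Ns$ the $p$-value $e^{-NI(\mu,s)}$, to exponential order, where
\begin{equation}\label{eq:I}
I(\mu,s)=\sup_{\beta,a>0}\,[\beta s-F(\beta,a)],\qquad
F(\beta,a)=\log Z+\frac\alpha2\log\frac{a+\beta}{a}.
\end{equation}
Letting $\beta\to0$ shows that $I\ge0$. It is finite because
\begin{equation}\label{eq:Flow}
F(\beta,a)\ge\max(0,\ \beta^2/2-\beta\mu).
\end{equation}

\paragraph{Range of validity.}
We call the formula \textit{safe} at $(\mu,s)$ if $J(\mu,s)\ge I(\mu,s)$. Where it is unsafe, it overstates significance by a factor exponential in $N$. The floor is $e^{-NI_*}$, where
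\[
I_*=\inf\{I(\mu,s):\ J(\mu,s)<I(\mu,s)\}
\]
and $I_*=\infty$ if the formula is safe everywhere. Define
\[
L(y)=\frac{y-1-\log y}{2},\qquad y_\kappa=\frac{\kappa}{\kappa-1},\qquad c(\kappa)=L(y_\kappa),
\]
with $y_1=c(1)=\infty$, $y_\infty=1$ and $c(\infty)=0$.

\begin{theorem}[The floor]\label{thm:floor}
\mbox{}
\begin{enumerate}
\item[(i)] For every $\alpha$, we have $I_*\le\alpha\,c(\kappa)$. In particular, $I_*=0$ if $\xi$ is not sub-Gaussian.
\item[(ii)] If $1<\kappa<\infty$, then $I_*\ge(\alpha-5\kappa^2)\,c(\kappa)$.
\item[(iii)] If $\alpha\ge1$, the formula is safe at all $(\mu,s)$ if and only if $\kappa=1$.
\item[(iv)] If $\xi$ is not Gaussian, then $I_*=0$ for all sufficiently small $\alpha$.
\end{enumerate}
\end{theorem}

By (i) and (ii), $I_*/\alpha\to c(\kappa)$ as $\alpha\to\infty$, so the constant cannot be improved. Part (iv) shows that some lower bound on $\alpha$ is needed in (iii).

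To repair the formula, we restrict the supremum in~(\ref{eq:I}):
\begin{equation}\label{eq:Ik}
I_\kappa(\mu,s)=\sup\{\beta s-F(\beta,a):\ \beta,a>0,\ \kappa\tau\le a+\beta\},\qquad
\tau=\frac{\beta Q}{Q-P}.
\end{equation}

\begin{theorem}[The repair]\label{thm:repair}
If $\kappa<\infty$, then $J(\mu,s)\ge I_\kappa(\mu,s)$ for all $\alpha$, $\mu$ and $s$.
\end{theorem}

The repair is optimal in two limits. Let $L_\kappa(y)=L(y)$ for $1\le y\le y_\kappa$, and continue it along its tangent, $L_\kappa(y)=c(\kappa)+(y-y_\kappa)/(2\kappa)$, for $y\ge y_\kappa$.

\begin{theorem}[Sharpness]\label{thm:sharp}
Fix any $\alpha$.
\begin{enumerate}
\item[(a)] Fix $y>1$ and let $\mu\to\infty$ with $s=\alpha y/(4\mu)$. Then $I\to\alpha L(y)$ and $J\to\alpha L_\kappa(y)$. If $\kappa<\infty$, also $I_\kappa\to\alpha L_\kappa(y)$.
\item[(b)] Let $\kappa<\infty$, fix $\mu$ and let $s\to\infty$. Then $I\sim s^2/2$, whereas $J\sim I_\kappa\sim s^2/(2\kappa)$. If $\xi$ is bounded and $\kappa>1$, both $J$ and $I_\kappa$ equal
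\begin{equation}\label{eq:high}
\frac{(s+\mu)^2}{2\kappa}-\frac\alpha2\log\frac{\kappa}{\kappa-1}+o(1).
\end{equation}
\end{enumerate}
\end{theorem}

\paragraph{Clusters with fixed members.}
We begin with the construction. A given set of vectors can acquire a long sum through a slight inflation of all coordinate sums, or through a large bias in a few of them. The following bound combines the two. Let $\psi^*$ be the Legendre transform of $\psi$.

\begin{lemma}\label{lem:build}
Let $0<\rho\le1$, $y_0\ge1$, $u\ne0$, and let $n\ge0$ be an integer. If $\alpha\rho y_0+n\rho^2u^2>(s+\mu\rho)^2$, then
\[
J(\mu,s)\le\alpha L(y_0)+n\rho\,\psi^*(u).
\]
\end{lemma}

\noindent\textit{Proof.}
Put $k=\lfloor\rho N\rfloor$ and $C_j=\sum_{i\le k}x_{ij}$. These sums are independent, and $S\ge(\sum_jC_j^2)^{1/2}-\mu k$. For large $N$, we therefore have $S\ge Ns$ whenever
\[
|C_j|\ge k|u|\ \ \text{for all }j\le n,\qquad \sum_{j>n}C_j^2\ge y_0k(M-n).
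\]
By Cram\'er's theorem on the line, which needs no exponential moments~\cite{DZ}, the first event has probability at least $e^{-nk\psi^*(u)-o(N)}$.

For the second event, truncate $C_j^2/k$ at a level $B>y_0$. By the central limit theorem, the moment generating function of the truncated variable converges to that of $\min(g^2,B)$. The G\"artner--Ellis theorem~\cite{DZ} then gives a probability of at least $e^{-M\Lambda_B-o(M)}$, with
\[
\Lambda_B=\sup_{t\ge0}\big[ty_0-\log\E e^{t\min(g^2,B)}\big].
\]
The function in brackets decreases with $B$ and has compact superlevel sets. As $B\to\infty$, it follows that $\Lambda_B$ decreases to $\sup_{0\le t<1/2}[ty_0+\frac12\log(1-2t)]=L(y_0)$. \done

For $0<\kappa'<\kappa$, there is a $u\neq0$ with $\psi^*(u)\le u^2/(2\kappa')$. Otherwise Legendre duality would give $\psi(t)\le\kappa't^2/2$ for all $t$. Fix such a $u$, and suppose that $y=(s+\mu\rho)^2/(\alpha\rho)\ge y_0\ge1$. Taking $n=\lfloor\alpha(y-y_0)/(\rho u^2)\rfloor+1$ gives
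\begin{equation}\label{eq:build}
J(\mu,s)\le\alpha\Big[L(y_0)+\frac{y-y_0}{2\kappa'}\Big]+\frac{\rho u^2}{2\kappa'} .
\end{equation}
This explains the value $y_\kappa$. At that point the marginal cost $L'(y_0)$ of inflating all coordinates reaches the cost $1/(2\kappa)$ of biasing a few.

\paragraph{Gaussian data in a random field.}
We turn to upper bounds on the $p$-value. The large coordinates of a center will act on the data vectors as independent fields, and the other coordinates as Gaussian noise. We treat this reduced model first, following Ref.~\cite{Stojnic}.

\begin{lemma}\label{lem:gauss}
Let $\bg_1,\dots,\bg_N$ be independent standard Gaussian vectors of dimension at most $M$. Let $h_1,\dots,h_N$ be i.i.d.\ and independent of them. For $0\le r\le1$, put
$T=\max_A[\,r|\sum_{i\in A}\bg_i|+\sum_{i\in A}(h_i-\mu)]$. Then, for all $\beta,a>0$,
\[
\E e^{\beta T}\le(N+1)\Big(\frac{a+\beta}{a}\Big)^{M/2}\Big[\E e^{\beta(rg+h_1-\mu+ar^2/2)_+}\Big]^N .
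\]
\end{lemma}

\noindent\textit{Proof.}
Let $T_k$ be the maximum restricted to $|A|=k$. For such $A$ and unit vectors $\bn$, consider
\[
U=\sum_{i\in A}\bg_i\cdot\bn+\sqrt k\,\gamma_0,\qquad
V=\sum_{i\in A}\gamma_i+\sqrt k\,\bg_0\cdot\bn,
\]
where $\gamma_0,\dots,\gamma_N$ and $\bg_0$ are new independent standard Gaussians. Both processes have variance $2k$. The covariance of $U$ exceeds that of $V$ by $(k-|A\cap A'|)(1-\bn\cdot\bn')\ge0$. By Slepian's inequality~\cite{Slepian}, the maximum of $rU$ plus any deterministic function is stochastically smaller than the corresponding maximum for $rV$. Applying this conditionally on the $h_i$, we get
\[
e^{\beta^2r^2k/2}\,\E e^{\beta T_k}\le
\E e^{\beta r\sqrt k|\bg_0|}\ \E\exp\Big[\beta\max_{|A|=k}\sum_{i\in A}(r\gamma_i+h_i-\mu)\Big].
\]
Since $2r\sqrt k|\bg_0|\le r^2k(a+\beta)+|\bg_0|^2/(a+\beta)$, the first factor on the right is at most $e^{\beta r^2k(a+\beta)/2}(1+\beta/a)^{M/2}$. Cancel $e^{\beta^2r^2k/2}$ and move $kar^2/2$ into the sum over $A$. Then drop the constraint $|A|=k$ and sum over $k$. \done

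With $r=1$ and $h_i=0$, Markov's inequality shows that the exponent $J_{\rm G}$ of Gaussian data satisfies
\begin{equation}\label{eq:sandwich}
I_1\le I\le J_{\rm G}.
\end{equation}

\paragraph{Separating the condensate.}
For a finite vector $\bv$ with $m=|\bv|^2\le1$, define
\[
Y_\bv=\sum_jv_j\xi_j+\sqrt{1-m}\,g-\frac{am}{2},
\]
where the $\xi_j$ are independent copies of $\xi$, independent of $g$. The last term is the price of putting weight $m$ on a few coordinates.

\begin{lemma}\label{lem:split}
If $\kappa<\infty$, then for all $\beta,a>0$,
\[
J(\mu,s)\ge\beta s-\frac\alpha2\log\frac{a+\beta}{a}-\sup_\bv\log\E e^{\beta(Y_\bv-\theta)_+}.
\]
\end{lemma}

\noindent\textit{Proof.}
Fix $0<\epsilon<1$, $\beta'\ge\beta$ and $0<\delta\le1/(2\beta')$. Let $\mathcal N$ be the set of points of the lattice $\epsilon M^{-1/2}\mathbb Z^M$ in the unit ball. Comparing volumes gives $|\mathcal N|\le(9/\epsilon)^M$. Rounding each coordinate towards zero moves an optimal center into $\mathcal N$, by a distance of at most $\epsilon$. The optimal set $A$ satisfies $|\sum_{A}\bx_i|\le S+|\mu|N$. Hence, if $S\ge Ns$, some center in $\mathcal N$ has score at least $Ns_\epsilon$, where $s_\epsilon=(1-\epsilon)s-\epsilon|\mu|$.

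Write each $\bz\in\mathcal N$ as $\bv+\bw$, where $\bv$ keeps the coordinates of modulus greater than $\delta$. There are at most $\delta^{-2}$ of these, so the number of possible $\bv$ is polynomial in $N$. For fixed $\bv$, put
\[
W=\Big(\sum_{A,\bw}\exp\Big[\beta'\sum_{i\in A}\big(\bx_i\cdot(\bv+\bw)-\mu\big)\Big]\Big)^{\beta/\beta'},
\]
where $\bw$ runs over the remainders that occur with $\bv$. Markov's inequality gives
\begin{equation}\label{eq:markov}
\Prob(S\ge Ns)\le e^{-\beta Ns_\epsilon}\sum_\bv\E W .
\end{equation}

We now make the columns outside the support of $\bv$ Gaussian. This is Lindeberg's method~\cite{Chatterjee}, with the error measured relative to $\E W$. Let $\langle\cdot\rangle$ be the average over $(A,\bw)$ with the weights in the sum above, and let $W_j=W\langle|w_j|^3\rangle$. Then $\sum_jW_j\le\delta W$. For $j$ outside the support of $\bv$, differentiation and H\"older's inequality give
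\[
|\partial^3W/\partial x_{ij}^3|\le6\beta'^3W_j .
\]
Changing $x_{ij}$ by $\Delta$ changes $W_j$ by a factor of at most $e^{2\beta'\delta|\Delta|}\le e^{|\Delta|}$.

Under $\E_t$, let each entry in these columns be replaced by a standard Gaussian, independently with probability $t$. The derivative of $\E_tW$ is the sum, over entries, of the difference made by that entry being Gaussian. Expand each difference about $x_{ij}=0$. The terms up to second order cancel, and the remainder is at most
\[
\beta'^3\big(\E|\xi|^3e^{|\xi|}+\E|g|^3e^{|g|}\big)\,\E_t\big[W_j|_{x_{ij}=0}\big].
\]
Also $\E_t[W_j|_{x_{ij}=0}]\le e\,\E_tW_j$, because $\E_te^{-|x_{ij}|}\ge e^{-1}$. Summing over $i$ and $j$ gives
\[
\Big|\frac{d}{dt}\E_tW\Big|\le C\beta'^3\delta N\,\E_tW,
\]
where $C$ depends only on the law of $\xi$. Thus $\E W\le e^{C\beta'^3\delta N}\E_1W$.

At $t=1$ we have $W\le(2^N|\mathcal N|)^{\beta/\beta'}e^{\beta T}$, with $T$ as in Lemma~\ref{lem:gauss} for $r^2=1-m$ and $h_i=\bx_i\cdot\bv$. In that lemma, $rg+h_1-\mu+ar^2/2$ has the law of $Y_\bv-\theta$. Insert the resulting bound into~(\ref{eq:markov}). Then let $N\to\infty$, $\delta\to0$, $\beta'\to\infty$ and $\epsilon\to0$, in this order. \done

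The term $\bv=0$ gives exactly $\beta s-F(\beta,a)$. For sub-Gaussian data, every failure of safety is therefore due to centers with a coordinate of order one.

\paragraph{Stability against condensation.}
The function $e^{\beta(x-\theta)_+}$ has a kink, so a bound on $\psi$ does not compare its expectations directly. The way forward is to subtract $1$, which makes it log-concave.

\medskip\noindent\textit{Proof of Theorem~\ref{thm:repair}.}
Let $f(x)=(e^{\beta(x-\theta)}-1)_+$ and $K(x)=\E f(x+g)$. The function $f$ is log-concave, and convolution preserves log-concavity~\cite{Prekopa}. Since $K(0)=Q-P=Z-1$ and $K'(0)=\beta Q$, the tangent to $\log K$ at zero gives
\[
K(x)\le(Z-1)\,e^{\tau x}\qquad\text{for all }x .
\]
The function $f$ is also convex in the variable $e^{\beta x}$. For an independent copy $g'$ of $g$, the factor $e^{\beta\sqrt m g'-\beta^2m/2}$ has mean one. Jensen's inequality therefore gives
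\[
\E f(x+\sqrt{1-m}\,g)\le\E f\big(x+\sqrt{1-m}\,g+\sqrt m\,g'-\beta m/2\big)=K(x-\beta m/2).
\]
Combining the two bounds with $\E\exp(\tau\sum_jv_j\xi_j)\le e^{\kappa m\tau^2/2}$, we find
\begin{equation}\label{eq:key}
\E e^{\beta(Y_\bv-\theta)_+}=1+\E f(Y_\bv)\le1+(Z-1)\exp\Big[\frac{m\tau}{2}(\kappa\tau-a-\beta)\Big].
\end{equation}
If $\kappa\tau\le a+\beta$, the right side is at most $Z$ for every $\bv$. Lemma~\ref{lem:split} completes the proof. \done

To decide when the replica saddle point obeys this constraint, we need to control $\tau$. Let $\rho=Q/Z$, which is the fraction of vectors in the cluster according to the replica solution.

\begin{lemma}\label{lem:tau}
For all $\beta>0$ and $\theta\in\mathbb R$, we have $\rho\,\tau(\tau-\beta)\le1$.
\end{lemma}

\noindent\textit{Proof.}
Let $R=H/G$ be the Mills ratio, and let $\ell(x)=-(\log R)'(x)=1/R(x)-x>0$. Sampford~\cite{Sampford} proved that $1/R$ is convex with derivative in $(0,1)$. Thus $\ell$ is convex and $-1<\ell'<0$. Direct calculation gives
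\[
\ell(0)=\sqrt{2/\pi},\qquad \ell'(0)=2/\pi-1,\qquad R\,\ell''=2\ell^2+x\ell-1 .
\]
Put $b=\beta/2$ and $x=\theta-b$. The numbers $P$, $Q$ and $1-P$ equal $G(\theta)$ times $R(x+b)$, $R(x-b)$ and $R(-x-b)$, respectively. By convexity,
\[
\omega:=\frac12\log\frac QP=\frac12\int_{x-b}^{x+b}\ell(t)\,dt\ge b\,\ell(x).
\]
We have $\tau(\tau-\beta)=b^2/\sinh^2\omega$ and $\sinh^2\omega\ge\omega^2+\omega^4/3$. It therefore suffices to show that
\begin{equation}\label{eq:goal}
\rho\le\ell(x)^2+b^2\ell(x)^4/3 .
\end{equation}
We use the identities
\begin{equation}\label{eq:logit}
\log\frac{\rho}{1-\rho}=\int_x^{-x}\ell(t-b)\,dt,\qquad
\log\frac{H(x)}{1-H(x)}=\int_x^{-x}\ell(t)\,dt .
\end{equation}

Suppose first that $x\ge0$. Since $\ell$ decreases, (\ref{eq:logit}) gives $\rho\le H(x)$. Log-concavity of $H$ gives $H(x)\le\frac12e^{-x\sqrt{2/\pi}}$. On the other hand, $\ell''\ge0$ implies
\[
\ell(x)\ge\frac{\sqrt{x^2+8}-x}{4}=\frac{1}{\sqrt2}\,e^{-\operatorname{arsinh}(x/\sqrt8)},
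\]
so $\ell(x)^2\ge\frac12e^{-x/\sqrt2}$. As $\sqrt{2/\pi}>1/\sqrt2$, this proves~(\ref{eq:goal}).

Now suppose that $x=-d<0$. The tangent at zero gives $\ell(x)\ge0.79+0.36d$. For $d\ge0.6$ this exceeds $1$, and~(\ref{eq:goal}) follows. Let $d\le0.6$. The two integrals in~(\ref{eq:logit}) differ by at most $2db$, and the logistic function has slope at most $1/4$. Hence
\[
\rho\le H(x)+\frac{db}2\le0.5+0.4d+\frac{3d^2}{16\,\ell(x)^4}+\frac{b^2\ell(x)^4}{3}.
\]
The third term on the right is at most $0.5d^2$, because $\ell(x)^4\ge4/\pi^2>3/8$. Finally, $0.5+0.4d+0.5d^2\le(0.79+0.36d)^2$ on $[0,0.6]$, since the difference is concave and positive at both ends. \done

\paragraph{The safe region.}
We now prove Theorem~\ref{thm:floor}(ii) and the ``if'' part of (iii). For fixed $\beta$, the function $F$ diverges as $a\to0$ and as $a\to\infty$. Since $\partial_a\log Z=\beta\rho/2$, any minimizer satisfies
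\begin{equation}\label{eq:saddle}
\rho\,a(a+\beta)=\alpha .
\end{equation}
Suppose that it violates the constraint in~(\ref{eq:Ik}). Then $\kappa\tau>a+\beta$, and so $\kappa(\tau-\beta)>a-(\kappa-1)\beta$. Using $\tau>\beta$, Lemma~\ref{lem:tau} and~(\ref{eq:saddle}), we obtain
\begin{equation}\label{eq:violate}
\kappa^2\ge\kappa^2\rho\,\tau(\tau-\beta)>\alpha\Big[1-(\kappa-1)\frac\beta a\Big].
\end{equation}
For $\kappa=1$ and $\alpha\ge1$ this is impossible. In that case $I_1=I$, and Theorem~\ref{thm:repair} shows that the formula is safe everywhere.

Now let $1<\kappa<\infty$. We may assume $\alpha>5\kappa^2$, since (ii) is trivial otherwise. Let $(\mu,s)$ be unsafe, so that $I>0$. By~(\ref{eq:Flow}), the condition $\beta s-F\ge I/2$ confines $\beta$, and then $a$, to compact subsets of $(0,\infty)$. The supremum in~(\ref{eq:I}) is thus attained. By Theorem~\ref{thm:repair}, a maximizer violates the constraint. With $y=1+\beta/a$, inequality~(\ref{eq:violate}) reads
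\begin{equation}\label{eq:ylarge}
y-1>(1-\kappa^2/\alpha)(y_\kappa-1).
\end{equation}

Next we show that a large $y$ forces a large $I$. We have $\partial_\beta Z=(\beta-\theta)Q+G(\theta)$, so stationarity in $\beta$ gives
\[
s\ge\rho(\beta-\theta)+\frac{\alpha}{2(a+\beta)}.
\]
Moreover,
\[
\log Z=\rho\log\frac Q\rho+(1-\rho)\log\frac{1-P}{1-\rho}\le\log2+\rho\Big(\frac{\beta^2}2-\beta\theta\Big).
\]
By~(\ref{eq:saddle}), $\rho\beta^2=\alpha(y-1)^2/y$. Together these give
\begin{equation}\label{eq:IL}
I\ge\frac{\rho\beta^2}{2}+\frac\alpha2\Big(1-\frac1y-\log y\Big)-\log2=\alpha L(y)-\log2 .
\end{equation}
The representation
\[
L(y)=\frac{(y-1)^2}{2}\int_0^1\frac{t\,dt}{1+t(y-1)}
\]
shows that $L(1+\lambda(y_\kappa-1))\ge\lambda^2c(\kappa)$ for $0\le\lambda\le1$. It also shows that $c(\kappa)\ge(y_\kappa-1)^2/(4y_\kappa)\ge1/(4\kappa^2)$, whence $\log2\le3\kappa^2c(\kappa)$. Since $L$ increases on $[1,\infty)$, (\ref{eq:ylarge}) and~(\ref{eq:IL}) yield
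\[
I\ge\alpha(1-\kappa^2/\alpha)^2c(\kappa)-\log2\ge(\alpha-5\kappa^2)\,c(\kappa).
\]
This proves (ii). \done

\paragraph{Tight clusters and high scores.}
We prove Theorem~\ref{thm:sharp} by matching Lemma~\ref{lem:build} with Theorem~\ref{thm:repair}. It suffices to bound $J$ from above and $I_\kappa$ from below. The claims about $I$ then follow from~(\ref{eq:sandwich}), because Gaussian data have $\kappa=1$.

For (a), use~(\ref{eq:build}) with $\rho=s/\mu\to0$ and $y_0=\min(y,y_\kappa)$. Letting $\kappa'\uparrow\kappa$ afterwards gives $\limsup J\le\alpha L_\kappa(y)$. This settles the case $\kappa=\infty$, where $L_\kappa=0$.

For finite $\kappa$, fix $1<y_0<y_\kappa$ and $\lambda<1$, and choose
\[
a+\beta=2\lambda\mu,\qquad a=2\lambda\mu/y_0 .
\]
Then $\theta=\beta/2+(1-\lambda)\mu$, so $Z\le1+e^{-\beta(1-\lambda)\mu}\to1$. If $\lambda$ is close to $1$, then $\theta\le\beta$ and $P/Q=R(\theta)/R(\theta-\beta)\to0$. Hence $\tau/\beta\to1$. Since $\kappa(1-1/y_0)<1$, the constraint holds for large $\mu$, and
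\[
\liminf I_\kappa\ge\frac\alpha2\Big[\lambda y\Big(1-\frac1{y_0}\Big)-\log y_0\Big].
\]
As $\lambda\to1$ and then $y_0\to\min(y,y_\kappa)$, the right side tends to $\alpha L_\kappa(y)$.

For (b), choose $a+\beta=s+\mu$ and $\beta=(s+\mu)/\kappa-s^{-2}$. For large $s$, $Q$ lies between $\frac12e^{\beta(s-\mu)/2}$ and $e^{\beta(s-\mu)/2}$. Thus $\tau-\beta=\beta P/(Q-P)\le s^{-2}$, so the constraint holds, and
\[
I_\kappa\ge\frac{(s+\mu)^2}{2\kappa}-\frac\alpha2\log\frac{s+\mu}{a}-o(1).
\]
The logarithm is $O(\log s)$, and it tends to $\log y_\kappa$ if $\kappa>1$. Conversely, (\ref{eq:build}) with $\rho=y_0=1$ gives $J\le(s+\mu)^2/(2\kappa')+O(1)$ for each $\kappa'<\kappa$. This proves the leading order.

Suppose finally that $\xi$ is bounded and $\kappa>1$. The supremum defining $\kappa$ is then attained at some $t_*\ne0$. The function $\psi^*(u)-u^2/(2\kappa)$ is nonnegative, vanishes at $u_*=\psi'(t_*)=\kappa t_*$, and is smooth near that point. Put $D=(s+\mu)^2-\alpha y_\kappa$ and $n=\lfloor D/u_*^2\rfloor$. Choose $u=u_*+O(1/n)$ with $nu^2=D+1/n$. Lemma~\ref{lem:build} with $\rho=1$ and $y_0=y_\kappa$ gives
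\[
J\le\alpha c(\kappa)+\frac{D}{2\kappa}+O(1/n),
\]
which equals~(\ref{eq:high}). \done

Theorem~\ref{thm:floor}(i) follows. For $y>y_\kappa$ we have $L_\kappa(y)<L(y)$, so the points in (a) are unsafe for large $\mu$. Thus $I_*\le\alpha L(y)$, and we let $y\downarrow y_\kappa$. This also gives the ``only if'' part of (iii).

\paragraph{Data with few components.}
It remains to prove Theorem~\ref{thm:floor}(iv). Here the formula already fails for typical data, much as $\pm1$ and Gaussian patterns differ in the Hopfield model at small load~\cite{Ali}.

The function $\mu\mapsto\E(\xi-\mu)_+-\E(g-\mu)_+$ is continuous. Its integral is zero, because the first two moments agree. It is not identically zero unless $\xi$ is Gaussian. We can therefore choose $\mu$ and $s_1$ with
\[
\E(g-\mu)_+<s_1<\E(\xi-\mu)_+ .
\]
A center on a coordinate axis and the law of large numbers give $\Prob(S\ge Ns_1)\to1$. Thus $J(\mu,s)=0$ for all $s\le s_1$. On the other hand, for $a=\sqrt\alpha$,
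\[
\partial_\beta F(0,a)=\E(g-\mu+a/2)_++\frac{\alpha}{2a}\le\E(g-\mu)_++\sqrt\alpha .
\]
For small $\alpha$ this is less than $s_1$, so $I(\mu,s_1)>0$. The function $I(\mu,\cdot)$ is finite and convex, hence continuous, and it vanishes at $s=0$. It therefore takes arbitrarily small positive values at unsafe points. \done

\paragraph{Application to discrete and skewed data.}
Symmetric $\pm1$ components and uniform components have $\kappa=1$. For them the replica formula is safe without change when $M\ge N$. The ratio $M/N$ matters, as an example shows. Take $\mu=0$ and the dimensions of the yeast data in Ref.~\cite{LLB}, namely $N=6152$ and $M=70$. \textit{Every} $\pm1$ dataset has $S\ge N/2$, attained by a center on a coordinate axis. Yet $\beta=0.16$ and $a=0.08$ give $F<0.0782$, so the formula assigns to this certain event the value $e^{-NI}<e^{-11}$.

Expanding $\psi$ at zero shows that nonzero skewness or positive excess kurtosis forces $\kappa>1$. Standardized presence--absence data with frequency $q<1/2$ have~\cite{KS}
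\[
\kappa=\frac{1-2q}{2q(1-q)\log[(1-q)/q]} .
\]
For $q=0.1$, this gives $\kappa\approx2.02$ and $c(\kappa)\approx0.15$. At high scores, the true $p$-value is then roughly the square root of the reported one. Standardized Poisson counts have $\kappa=\infty$, although all their moments are finite. For them, the formula fails at arbitrarily small positive exponents, at suitable thresholds.

\paragraph{Conclusions.}
For $M\ge N$, the replica formula is safe everywhere exactly when the data are sharp sub-Gaussian. For other sub-Gaussian data it is safe down to $p=e^{-[c(\kappa)+o(1)]M}$ as $M/N\to\infty$, and no further. The constraint $\kappa\tau\le a+\beta$ makes it safe for every aspect ratio, and it requires only one number from the null distribution.

Safety is a one-sided property: we have proved exactness only in the limits of Theorem~\ref{thm:sharp}. We have not optimized the constants $5$ and $1$ in Theorem~\ref{thm:floor}(ii) and (iii). The smallest ratio $M/N$ that suffices for all sharp sub-Gaussian data remains to be found, as does the floor for data with dependent components.

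\end{document}
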